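# On Necessary and Sufficient Optimality Conditions in Convex Control Problems with Active Infinite Horizon

Claude

*Autonomous unpublished manuscript*

MSC 49K15, 49N15, 91B62

**Abstract:** In a control problem with active infinite horizon, one more action is chosen at the moment when the process is stopped. For such problems with closed convex data, we prove a maximum principle that is both necessary and sufficient for weakly overtaking optimality. The principle is approximate, and its cost multiplier is a step function that falls from one to zero at remote times. It needs no constraint qualification and no asymptotic assumption. For the simplest dynamics, a passage to the limit strengthens the necessary conditions of Khlopin and Belyakov: the co-state exists on the whole half-line and satisfies a transversality condition at infinity, even if the running control sets are not convex. We also study their consumer's problem when the risk aversion $\theta$ lies in $(0;1)$, the discount rate is less than $1-\theta$ times the interest rate, and wealth grows linearly. In this case a weakly overtaking optimal process exists if and only if $\theta\le 1/2$.

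**Keywords:** active infinite horizon, weakly overtaking optimality, Pontryagin maximum principle, necessary and sufficient conditions, random horizon

## 1. Introduction

Khlopin and Belyakov [8] introduced infinite-horizon problems whose payoff contains a controlled terminal term. For the simplest dynamics and convex data, they derived a maximum principle [8, Theorem 1] by Halkin's method [6]. That method freezes the right end of the arc. The resulting conditions therefore do not involve the terminal payoff, and they cannot be sufficient.

More is known for the usual infinite horizon. Khlopin [7] proved a necessary transversality condition without asymptotic assumptions for nonlinear problems with no running state constraints; it uses convex combinations of gradients taken at several remote horizons. State constraints are treated in [2; 12] under further hypotheses. Characterizations of optimality in concave problems, from [14] to the recent [3], assume a summable payoff together with interiority or similar conditions. For efficiency in one-sector growth models there is the series test of Cass [4]. We know of no earlier characterization of weakly overtaking optimality by multipliers that assumes only measurability, closedness and convexity.

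Theorem 1 gives such a characterization. It holds under the basic hypotheses of [8, Theorem 1], and also for convex problems whose dynamics, payoff and constraints depend on the state. Theorem 2 is its limit form for the simplest dynamics. It contains [8, Theorem 1], drops several of its assumptions, and adds a condition at infinity. In Section 4 we use the criterion to decide when a patient consumer with risk aversion in $(0;1)$ should postpone consumption forever.

Several ideas are borrowed. A random horizon whose survival function weights the payoff goes back to Yaari [15]. The form of our criterion is modelled on Stein's description of admissible statistical procedures by almost Bayes ones [11]. Approximate multipliers are a known substitute for constraint qualifications in convex programming [13] and in finite-horizon control (see [9]).

## 2. The general statement

Let $x\in\mathbb R^n$, let $w=(w',w'')$ and $u=(u',u'')$ lie in $\mathbb R^n\times\mathbb R$, and let $v=(v',v'')\in\mathbb R^m\times\mathbb R$. Consider the problem

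$$\text{maximize } J(T)\triangleq w''+\int_0^T u''(t)\,dt+v''(T)\ \text{ as } T\uparrow\infty \tag{2.1}$$

$$\text{s.t. }\ \dot x(t)=u'(t),\quad (x(t),u(t))\in G(t)\ \text{ a.e.}; \tag{2.2}$$

$$x(0)=w',\quad w\in W; \tag{2.3}$$

$$(x(T),v(T))\in Y(T)\quad \forall T\ge0. \tag{2.4}$$

We use two hypotheses:

(H1) the multimaps $G$ and $Y$ are Lebesgue measurable, and the sets $W$, $G(t)$, $Y(T)$ are closed;

(H2) the sets $W$, $G(t)$, $Y(T)$ are convex.

A *process* is a quadruple $z=(x,w,u,v)$ with $x$ locally absolutely continuous, $u$ locally summable and $v$ measurable. It is *admissible* if (2.2)–(2.4) hold.

Fix an admissible process $\hat z=(\hat x,\hat w,\hat u,\hat v)$ with payoff $\hat J$. An admissible $z$ *overtakes* $\hat z$ if $\liminf_{T\to\infty}(J(T)-\hat J(T))>0$. As in [8], $\hat z$ is *weakly overtaking optimal* if no admissible process overtakes it.

The usual infinite horizon corresponds to $Y(T)=\mathbb R^n\times\{0\}$. A terminal term that also depends on $x(0)$ and $w$ is handled by adding constant state coordinates. By the *simplest dynamics* we mean the problem of [8, Section 3], in which $m=n$ and

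$$G(t)=\mathbb R^n\times U(t),\qquad Y(T)=\{(x,v)\mid v\in V(T),\ x+v'\le 0\}. \tag{2.5}$$

Vector inequalities are coordinatewise. If only some coordinates of $x$ are constrained, we let the other coordinates of $v'$ range over $\mathbb R$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$-norm, $\mathbf 1\triangleq(1,\dots,1)$, and $s(A;b)\triangleq\sup_{a\in A}ba$.

We use the following facts on closed-valued measurable multimaps [10, Chapter 14]. Their finite intersections and closed convex hulls are measurable. If their values are nonempty, they have measurable selections. Their support functions, evaluated along a measurable function, are measurable. For convex values, the projection of a measurable function onto them is measurable.

## 3. Necessary and sufficient conditions

Put $H(p,\lambda,u)\triangleq pu'+\lambda u''$. A *multiplier* is a pair $\psi=(p,\lambda)$ of the form

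$$p(t)=-\int_t^\infty q(\tau)\,d\tau-\sum_{T\ge t}\eta(T),\qquad \lambda(t)=\sum_{T\ge t}\mu(T). \tag{3.1}$$

Here $q:\mathbb R_+\to\mathbb R^n$ is bounded and measurable with compact support, while $\eta:\mathbb R_+\to\mathbb R^n$ and $\mu:\mathbb R_+\to\mathbb R_+$ vanish outside a finite set. If $\lambda(0)=1$, then $\mu$ is the law of a random horizon and $\lambda$ is its survival function.

A *window* $k=(k_0,k_1,k_2)$ consists of a number $k_0\ge0$, a locally summable $k_1:\mathbb R_+\to\mathbb R_+$, and a measurable $k_2:\mathbb R_+\to\mathbb R_+$. A process *lies in* $k$ if $|w-\hat w|\le k_0$, $|u-\hat u|\le k_1$ a.e., and $|v-\hat v|\le k_2$ everywhere. Every process lies in some window. Let $\mathcal A_k$ be the set of admissible processes lying in $k$.

The errors in the initial, running and terminal maximum conditions are

$$\gamma_0\triangleq\sup\big\{H(p(0),\lambda(0),w-\hat w)\ \big|\ w\in W,\ |w-\hat w|\le k_0\big\},$$

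$$\gamma_1(t)\triangleq\sup\big\{q(t)(x-\hat x(t))+H(p(t),\lambda(t),u-\hat u(t))\ \big|\ (x,u)\in G(t),\ |u-\hat u(t)|\le k_1(t)\big\},$$

$$\gamma_2(T)\triangleq\sup\big\{\eta(T)(x-\hat x(T))+\mu(T)(v''-\hat v''(T))\ \big|\ (x,v)\in Y(T),\ |v-\hat v(T)|\le k_2(T)\big\}.$$

They are nonnegative ($\gamma_1$ almost everywhere), because $\hat z$ is admissible. The *defect*

$$\Gamma_k(\psi)\triangleq\gamma_0+\int_0^\infty\gamma_1(t)\,dt+\sum_T\gamma_2(T)\in[0;\infty]$$

is positively homogeneous in $\psi$ and non-decreasing in $k$.

**Theorem 1.** *Assume (H1) and (H2). An admissible process $\hat z$ is weakly overtaking optimal in (2.1)–(2.4) if and only if*

(MP) *for every window $k$ and all positive $N$ and $\varepsilon$, there is a multiplier $\psi=(p,\lambda)$ with $\lambda\equiv1$ on $[0;N]$ and $\Gamma_k(\psi)<\varepsilon$.*

*Moreover, for every admissible $\hat z$, every window $k$, and every nonempty measurable $\mathbb T\subset\mathbb R_+$,*

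$$\sup_{z\in\mathcal A_k}\ \inf_{T\in\mathbb T}\big(J(T)-\hat J(T)\big)=\inf\big\{\Gamma_k(\psi)\ \big|\ \lambda(0)=1,\ \operatorname{supp}\mu\subset\mathbb T\big\}. \tag{3.2}$$

**Remark 1.** In the case (2.5), a finite defect forces $q=0$ a.e. and $\eta\ge0$, since the window does not restrict $x$ in the suprema. Thus $p$ is a nonpositive non-decreasing step function, and

$$\gamma_2(T)=\sup_{v\in V(T),\ |v-\hat v(T)|\le k_2(T)}H\big(-\eta(T),\mu(T),v-\hat v(T)\big)-\eta(T)\big(\hat x(T)+\hat v'(T)\big).$$

So (MP) says that $\hat w$, $\hat u$ and $\hat v$ almost maximize the same function $H$, and that complementary slackness almost holds.

**Remark 2.** Windows cannot be omitted in general. In (2.5), take $n=1$, $W=\mathbb R\times\{0\}$, $U\equiv\{0\}$, and $V(T)=\{v\mid v''=v'/(1+T)\}$. The zero process is weakly overtaking optimal, because $J(T)\le -w'/(1+T)$. Without a window, a finite defect would require $p(0)=0$, hence $\eta=0$. But then $\gamma_2(T)=\infty$ wherever $\mu(T)>0$.

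The proof rests on two lemmas. The second one uses the compactness and separation argument familiar from minimax theorems [5].

**Lemma 1.** *Under (H1), every multiplier and every $z\in\mathcal A_k$ satisfy $\sum_T\mu(T)(J(T)-\hat J(T))\le\Gamma_k(\psi)$.*

*Proof.* For $\omega\in\mathbb R^{n+1}$ and a locally summable $\varphi$, define $(\xi,\zeta)(T)\triangleq\omega+\int_0^T\varphi\,dt\in\mathbb R^n\times\mathbb R$. By (3.1) and Fubini's theorem,

$$\sum_T\mu(T)\zeta(T)=\psi(0)\omega+\int_0^\infty(q\xi+\psi\varphi)\,dt+\sum_T\eta(T)\xi(T). \tag{3.3}$$

Take $\omega=w-\hat w$ and $\varphi=u-\hat u$. Then $\xi=x-\hat x$ and $J-\hat J=\zeta+v''-\hat v''$. Add $\sum_T\mu(T)(v''(T)-\hat v''(T))$ to both sides of (3.3), and bound the terms on the right by $\gamma_0$, $\gamma_1$ and $\gamma_2$. $\square$

**Lemma 2.** *Assume (H1) and (H2). Let $k$ be a window, $\mathbb T\subset\mathbb R_+$ a measurable set, $\sigma\in\mathbb R^n$, and $\varepsilon>0$. Suppose that no process lying in $k$ satisfies (2.2), (2.3) and*

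$$(x(T)+\sigma,v(T))\in Y(T)\ \ \forall T\ge0,\qquad J(T)\ge\hat J(T)+\varepsilon\ \ \forall T\in\mathbb T. \tag{3.4}$$

*Then some multiplier with $\operatorname{supp}\mu\subset\mathbb T$ satisfies $\Gamma_k(\psi)<\varepsilon\lambda(0)+\sigma\sum_T\eta(T)$.*

*Proof.* Put $W_0\triangleq W-\hat w$ and $G_0(t)\triangleq G(t)-(\hat x(t),\hat u(t))$. Let $M(T)$ be the set of pairs $(x-\hat x(T),c)$ for which some $v$ satisfies

$$(x,v)\in Y(T),\qquad |v-\hat v(T)|\le k_2(T),\qquad\text{and, if } T\in\mathbb T,\quad c\le v''-\hat v''(T). \tag{3.5}$$

These sets are convex and contain the origin ($G_0(t)$ for almost all $t$). They are also closed; for $M(T)$ this holds because $v$ ranges over a compact ball.

If $s(M(T);\eta,\mu)<\infty$, then $\mu\ge0$, and $\mu=0$ when $T\notin\mathbb T$. For a multiplier with $\operatorname{supp}\mu\subset\mathbb T$ we have $s(M(T);\eta(T),\mu(T))=\gamma_2(T)$.

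Let $K$ be the set of pairs $(\omega,f)$, where $|\omega|\le k_0$ and $f$ belongs to the unit ball of $L^\infty(\mathbb R_+;\mathbb R^{n+1})$. It is convex and weak\* compact. To each point of $K$ attach $\varphi\triangleq k_1f$ and the arc $(\xi,\zeta)$ defined in the proof of Lemma 1.

We claim that each point of $K$ violates at least one of the conditions

$$\omega\in W_0;\qquad(\xi,\varphi)(t)\in G_0(t)\ \text{ a.e.};\qquad(\xi(T)+\sigma,\ \varepsilon-\zeta(T))\in M(T)\ \ \forall T\ge 0. \tag{3.6}$$

Suppose all three hold. Consider the set of $v$ satisfying (3.5) with $x=\hat x(T)+\xi(T)+\sigma$ and $c=\varepsilon-\zeta(T)$. It is nonempty and closed for every $T$, and it depends measurably on $T$. If $v(\cdot)$ is a measurable selection, then $(\hat x+\xi,\hat w+\omega,\hat u+\varphi,v)$ lies in $k$ and satisfies (2.2), (2.3) and (3.4). This is excluded by assumption.

A *test* is a triple $\tau=(a_0,a_1,\psi)$, where $a_0\in\mathbb R^{n+1}$, the function $a_1:\mathbb R_+\to\mathbb R^{n+1}$ is bounded and measurable with compact support, and $\psi$ is a multiplier with $\operatorname{supp}\mu\subset\mathbb T$. Tests form a convex cone. Define

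$$S_\tau\triangleq s(W_0;a_0)+\int_0^\infty s\big(G_0(t);q(t),a_1(t)\big)\,dt+\sum_T s\big(M(T);\eta(T),\mu(T)\big)\in[0;\infty],$$

$$L_\tau(\omega,f)\triangleq a_0\omega+\int_0^\infty(q\xi+a_1\varphi)\,dt+\sum_T\big[\eta(T)(\xi(T)+\sigma)+\mu(T)(\varepsilon-\zeta(T))\big].$$

Then $S_\tau$ is sublinear in $\tau$ and $L_\tau$ is linear in $\tau$. By (3.3),

$$L_\tau(\omega,f)=(a_0-\psi(0))\omega+\int_0^\infty k_1(a_1-\psi)f\,dt+\varepsilon\lambda(0)+\sigma\sum_T\eta(T). \tag{3.7}$$

In particular, $L_\tau$ is affine and continuous on $K$.

Next, each point of $K$ admits a test with $L_\tau>S_\tau$ at that point. If the first or the third condition in (3.6) fails, such a test is given by strict separation in $\mathbb R^{n+1}$.

If the second condition fails, let $\pi(t)$ be the projection of $(\xi,\varphi)(t)$ onto $G_0(t)$. Choose a bounded set $E$ of positive measure on which $(\xi,\varphi)\ne\pi$. Let $(q,a_1)$ be the unit vector along $(\xi,\varphi)-\pi$ on $E$ and zero elsewhere, and put $a_0=0$, $\eta=0$, $\mu=0$. Then $s(G_0;q,a_1)=(q,a_1)\pi\le|(\xi,\varphi)|$ on $E$. Hence $S_\tau$ is finite and $L_\tau-S_\tau=\int_E|(\xi,\varphi)-\pi|\,dt>0$.

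By compactness, there are tests $\tau_1,\dots,\tau_l$ with finite $S_{\tau_i}$ such that $\max_i(L_{\tau_i}-S_{\tau_i})>0$ on $K$. The image of $K$ under the map $(L_{\tau_i}-S_{\tau_i})_{i\le l}$ is compact, convex and disjoint from $-\mathbb R^l_+$. Strict separation gives $\alpha_i\ge0$ with $\min_K\sum_i\alpha_i(L_{\tau_i}-S_{\tau_i})>0$.

For $\tau\triangleq\sum_i\alpha_i\tau_i$ we therefore have $S_\tau<\min_KL_\tau$. Computing this minimum from (3.7), we obtain

$$S_\tau+k_0|a_0-\psi(0)|+\int_0^\infty k_1|a_1-\psi|\,dt<\varepsilon\lambda(0)+\sigma\sum_T\eta(T).$$

The left side is at least $\Gamma_k(\psi)$, because $\gamma_0\le s(W_0;a_0)+k_0|a_0-\psi(0)|$ and $\gamma_1\le s(G_0;q,a_1)+k_1|a_1-\psi|$. $\square$

*Proof of Theorem 1.* The left side of (3.2) is nonnegative, since $\hat z\in\mathcal A_k$. By Lemma 1, it does not exceed the right side.

Let $\varepsilon$ be any number greater than the left side. Lemma 2 with $\sigma=0$ gives a multiplier with $\operatorname{supp}\mu\subset\mathbb T$ and $0\le\Gamma_k(\psi)<\varepsilon\lambda(0)$. Then $\lambda(0)>0$, and $\psi/\lambda(0)$ has defect less than $\varepsilon$. This proves (3.2).

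Every process lies in some window. Hence $\hat z$ is weakly overtaking optimal exactly when the left side of (3.2) vanishes for all $k$ and all $\mathbb T=[N;\infty)$. The vanishing of the right side for all these $k$ and $\mathbb T$ is (MP). $\square$

We now turn to the simplest dynamics and pass to the limit. Let $\mathcal C$ be the set of pairs $(\xi,c)\in C([0;\infty];\mathbb R^n)\times\mathbb R$ for which some measurable selection $v$ of $V$ satisfies

$$\hat x(T)+\xi(T)+v'(T)\le0\ \ \forall T\ge0,\qquad v''(T)\ge\hat v''(T)+c\ \text{ for all large } T. \tag{3.8}$$

Here $C([0;\infty];\mathbb R^n)$ consists of the continuous functions that have a finite limit at infinity.

**Theorem 2.** *In the case (2.5), let $U$ and $V$ be measurable, let $W$ and all $V(T)$ be closed and convex, and let all $U(t)$ be closed, not necessarily convex. Let $\hat z$ be admissible.*

*(i) If $\hat z$ is weakly overtaking optimal, then there exist $\hat\lambda\ge0$ and a left-continuous $\hat p:\mathbb R_+\to\mathbb R^n$, nonpositive and non-decreasing in each coordinate, such that $\hat\lambda+|\hat p(0)|_1=1$ and*

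$$H(\hat p(0),\hat\lambda,\hat w)=\max_{w\in W}H(\hat p(0),\hat\lambda,w), \tag{3.9}$$

$$H(\hat p(t),\hat\lambda,\hat u(t))=\max_{u\in U(t)}H(\hat p(t),\hat\lambda,u)\quad\text{for a.a. } t\ge0, \tag{3.10}$$

$$\int_{[0;\infty)}\xi\,d\hat p-\hat p(\infty)\xi(\infty)+\hat\lambda c\le0\qquad\forall(\xi,c)\in\mathcal C. \tag{3.11}$$

*(ii) If such a pair exists with $\hat\lambda>0$, then no admissible process for which $x-\hat x$ has a finite limit overtakes $\hat z$.*

*(iii) Suppose some $\bar w\in W$ satisfies $\bar w'<\hat w'$ in every coordinate. Then $\hat\lambda>0$ in (i), and $\hat z$ is weakly overtaking optimal if and only if (MP) holds.*

**Remark 3.** Condition (3.11) contains complementary slackness. Let $\tilde v$ be any measurable selection of $V$ with $\hat x+\tilde v'\le0$. Suppose $\hat x_j+\tilde v'_j\le-\delta<0$ on a bounded open interval $I$. Take a continuous $\xi$ supported in $I$, with $0\le\xi_j\le\delta$ and all other coordinates zero. Using $\tilde v$ on $I$ and $\hat v$ elsewhere, we see that $(\xi,0)\in\mathcal C$. Hence $\hat p_j$ is constant on $I$. The choice $\tilde v=\hat v$ gives the slackness condition of [8].

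Also, (3.9) gives $\hat p(0)\ne0$ whenever $\hat w''<\sup_Ww''$. Thus (i) implies both parts of [8, Theorem 1]. It does so without the convexity of $U(t)$, the monotonicity assumption on $U(t)$, or the uniqueness of the normal to $W$ assumed there.

**Remark 4.** Condition (3.11) also contains a transversality condition. Let $a\in\mathbb R^n$ and $c\in\mathbb R$. Suppose that for all large $T$ some $v(T)\in V(T)$ satisfies $\hat x(T)+a+v'(T)\le0$ and $v''(T)\ge\hat v''(T)+c$. Then

$$\hat\lambda c\le\hat p(\infty)a.$$

To see this, choose $v$ measurable. Let $\chi$ be continuous with values in $[0;1]$, equal to $0$ on $[0;S]$ and to $1$ on $[S+1;\infty]$. For large $S$, the selection $\hat v+\chi(v-\hat v)$ shows that $(\chi a,c)\in\mathcal C$. Now let $S\to\infty$ in (3.11).

*Proof of Theorem 2.* Let $\hat z$ be weakly overtaking optimal. We claim that for every window $k$ and all positive $N$, $\varepsilon$ there is a multiplier with

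$$q=0,\quad\eta\ge0,\quad\operatorname{supp}\mu\subset[N;\infty),\quad\lambda(0)+|p(0)|_1=1,\quad\Gamma_k(\psi)<\varepsilon. \tag{3.12}$$

Put $U_k(t)\triangleq\{u\in U(t)\mid|u-\hat u(t)|\le k_1(t)\}$, and replace $U(t)$ by the compact set $\operatorname{co}U_k(t)$. The new problem satisfies (H1) and (H2), the process $\hat z$ is admissible in it, and $\Gamma_k$ is unchanged.

Suppose that a process $(x^*,w,u^*,v)$ satisfies (2.2), (2.3) and (3.4) in the new problem, with $\sigma=\varepsilon\mathbf 1$ and $\mathbb T=[N;\infty)$. Split $\mathbb R_+$ into consecutive bounded intervals, on each of which the integral of $k_1$ is at most $\varepsilon/4$.

By Aumann's theorem [1], a measurable, integrably bounded, compact-valued multimap on an interval and its convex hull have the same set of integrals of selections. So some selection $u$ of $U_k$ has the same integral as $u^*$ over each of these intervals. Then $|\int_0^T(u-u^*)\,dt|\le\varepsilon/2$ for all $T$. The controls $(w,u,v)$ thus generate an admissible process of the original problem with $J\ge\hat J+\varepsilon/2$ on $[N;\infty)$, which contradicts optimality.

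Hence Lemma 2 applies. By Remark 1, its multiplier has $q=0$ and $\eta\ge0$, so that $0\le\Gamma_k(\psi)<\varepsilon(\lambda(0)+|p(0)|_1)$. Normalizing it, we obtain (3.12).

(i) The set $\mathcal C$ lies in a separable normed space. Choose a dense sequence $(\xi_j,c_j)$ in it. Let $v_j$ be the corresponding selections, and let the second inequality in (3.8) hold for $T\ge N_j$.

For each natural $i$, take a multiplier $(p^i,\lambda^i)$ satisfying (3.12) with

$$k_0=i,\quad k_1\equiv i,\quad k_2=\max_{j\le i}|v_j-\hat v|,\quad N=\max(i,N_1,\dots,N_i),\quad\varepsilon=1/i.$$

The nonnegative vector measures $\nu^i\triangleq\sum_T\eta^i(T)\delta_T$ on the compact space $[0;\infty]$ have uniformly bounded mass. Along a subsequence, $\nu^i\to\nu$ weakly\*, $\lambda^i(0)\to\hat\lambda$, and $\gamma^i_1\to0$ a.e.

Define $\hat p(t)\triangleq-\nu([t;\infty])$. This function is left-continuous, nonpositive and non-decreasing. We have $p^i(t)\to\hat p(t)$ at $t=0$ and at all but countably many other $t$. Also $\lambda^i(t)\to\hat\lambda$ for every $t$, since $N\ge i$. In particular, $\hat\lambda+|\hat p(0)|_1=1$.

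Each given $w\in W$ or $u\in U(t)$ meets the bound of the window for large $i$. So $\gamma_0^i\to0$ gives (3.9), and $\gamma^i_1(t)\to0$ gives (3.10).

For $j\le i$, the point $(\hat x(T)+\xi_j(T),v_j(T))$ is allowed in the supremum defining $\gamma^i_2(T)$. Summing over $T$, we get $\int\xi_j\,d\nu^i+\lambda^i(0)c_j<1/i$. Passing to the limit and using density, we obtain $\int_{[0;\infty]}\xi\,d\nu+\hat\lambda c\le0$ on $\mathcal C$. This is (3.11), because $d\hat p=\nu$ on $[0;\infty)$ and $\nu(\{\infty\})=-\hat p(\infty)$.

(ii) Let $z$ be admissible and let $\xi\triangleq x-\hat x$ have a finite limit. Put $\zeta(T)\triangleq w''-\hat w''+\int_0^T(u''-\hat u'')\,dt$. By (3.9), (3.10) and integration by parts,

$$\hat\lambda\zeta(T)\le-\hat p(0)\xi(0)-\int_0^T\hat p\,\dot\xi\,dt=\int_{[0;T)}\xi\,d\hat p-\hat p(T)\xi(T).$$

The right side tends to $R\triangleq\int_{[0;\infty)}\xi\,d\hat p-\hat p(\infty)\xi(\infty)$. If $J-\hat J\ge2\varepsilon>0$ for large $T$, then $v''-\hat v''\ge\varepsilon-R/\hat\lambda$ for large $T$. So $(\xi,\varepsilon-R/\hat\lambda)\in\mathcal C$, and (3.11) gives $\hat\lambda\varepsilon\le0$, which is false.

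(iii) Let $\bar w'\le\hat w'-\delta\mathbf 1$ with $\delta>0$, and put $D\triangleq|\bar w''-\hat w''|$. If $p\le0$, $\lambda\ge0$ and $\lambda+|p|_1=1$, then

$$H(p,\lambda,\bar w-\hat w)\ge\delta-(\delta+D)\lambda.$$

Together with (3.9), this gives $\hat\lambda>0$.

Let $\hat z$ be weakly overtaking optimal. Enlarge a given window so that $k_0\ge|\bar w-\hat w|$, and take $\varepsilon\le\delta/2$ in (3.12). The same inequality gives $\lambda(0)\ge\delta/(2\delta+2D)$. Dividing by $\lambda(0)$ and letting $\varepsilon$ be small, we obtain (MP). Conversely, (MP) implies weakly overtaking optimality by Lemma 1, which does not use convexity. $\square$

The assumption on $\bar w$ in (iii) cannot simply be dropped. Take $n=2$, $W=V(T)=\{0\}$ and $U(t)=\{0,(1,-1,1),(-1,1,1)\}$. Only the zero process is admissible, so it is optimal. For $k_1\equiv2$, the defect is the same as in the problem with $\operatorname{co}U$, where $u\equiv(0,0,1)$ is admissible. Lemma 1 then gives $\Gamma_k(\psi)\ge N$ whenever $\lambda\equiv1$ on $[0;N]$, so (MP) fails.

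## 4. Example

Consider the consumer's problem of [8, Section 4], with interest rate $r$, discount rate $\varrho$, risk aversion $\theta$ and available wealth $y$. Put $h(c)\triangleq c^{1-\theta}/(1-\theta)$ and $\kappa\triangleq(1-\theta)r-\varrho$. In terms of the present values $c(t)$ and $b(T)$ of running and terminal consumption, the problem reads

$$\begin{aligned}\text{maximize }\ &J(T)=h(w)+\int_0^Te^{\kappa t}h(c(t))\,dt+e^{\kappa T}h(b(T))\ \text{ as } T\uparrow\infty\\ \text{s.t. }\ &\dot x=c\ge0\ \text{ a.e.},\qquad x(0)=w\ge0,\\ &b(T)\ge0,\quad x(T)+b(T)\le y(T)\quad\forall T\ge0.\end{aligned}$$

We study the case $0<\theta<1$, $\kappa>0$, in which delay is rewarded. The *postponing process* is given by $\hat w=0$, $\hat c\equiv0$, $\hat b=y$. For $y(T)=AT+B$, it is shown in [8, Theorem 2] that any weakly overtaking optimal process must coincide with it, up to a correction of $\hat b$. Whether it is actually optimal is not decided there.

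**Theorem 3.** *Let $0<\theta<1$ and $\kappa>0$. Let $y:\mathbb R_+\to\mathbb R$ be measurable with $y_*\triangleq\inf y>0$, and put $y_j\triangleq\inf_{[j;j+1)}y$.*

*(a) The postponing process is weakly overtaking optimal if and only if*

$$\sum_{j=1}^\infty y_j^{-\theta/(1-\theta)}=\infty. \tag{4.1}$$

*(b) If $e^{\kappa T}y^{-\theta}(T)\to\infty$, then a weakly overtaking optimal process exists if and only if (4.1) holds. For $y(T)=AT+B$ with $A\ge0$ and $B>0$, this means that $A=0$ or $\theta\le1/2$.*

*(c) For the postponing process there is a window $k$ with the following property. For each natural $l$, the infimum of $\Gamma_k$ over the multipliers with $\lambda\equiv1$ on $[0;N]$ and at most $l$ jumps of $\lambda$ tends to infinity as $N\to\infty$.*

*Proof.* Take $n=1$ in (2.5), and put

$$U(t)\triangleq\{(c,d)\mid c\ge0,\ d\le e^{\kappa t}h(c)\},\qquad W\triangleq U(0),\qquad V(T)\triangleq U(T)-(y(T),0).$$

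Hypotheses (H1) and (H2) hold. Raising the payoff coordinates to their upper bounds turns any admissible process into a consumer's process and does not lower $J$. So a consumer's process is weakly overtaking optimal in one problem exactly when it is so in the other. Set $\alpha\triangleq\theta/(1-\theta)$ and $\beta\triangleq1/\theta>1$.

**Part (a), divergent series.** We verify (MP). Fix natural numbers $S>N$ and a number $\delta>0$. Choose $T_j\in[j;j+1)$ with $y(T_j)\le2y_j$. Put

$$\Lambda\triangleq\sum_{i=N+1}^Sy_i^{-\alpha},\qquad Q_N\triangleq1+\delta,\qquad Q_j\triangleq\frac1\Lambda\sum_{i=j}^Sy_i^{-\alpha}\quad(N<j\le S+1).$$

Thus $Q_{N+1}=1$ and $Q_{S+1}=0$; between these indices, $Q_j$ is the standard extremal for the weighted $\beta$-capacity of a path. Define a multiplier by $q=0$ and

$$\eta(T_j)\triangleq Q_j^\beta-Q_{j+1}^\beta,\qquad\mu(T_j)\triangleq e^{-\kappa T_j}y^\theta(T_j)\,\eta(T_j)\qquad(N\le j\le S),$$

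with $\eta=\mu=0$ elsewhere.

By concavity, $y^\theta(h(b)-h(y))\le b-y$ for all $b\ge0$. Hence $\gamma_2\equiv0$ for every window. Also $\gamma_1(t)=0$ for $t>T_S$.

For $a\ge0$ and $P>0$ we have $\sup_{c\ge0}(ah(c)-Pc)=\alpha a^\beta P^{1-\beta}$. So $\gamma_0\le g(0)$ and $\gamma_1\le g$ on $[0;T_S]$, where

$$g(t)\triangleq\alpha\big(e^{\kappa t}\lambda(t)\big)^\beta|p(t)|^{1-\beta},\qquad e^{\kappa t}\lambda(t)=\sum_{T_j\ge t}e^{-\kappa(T_j-t)}y^\theta(T_j)\,\eta(T_j).$$

Below, $C$ denotes constants that depend only on $\kappa$ and $\theta$. The weights $e^{-\kappa(T_j-t)}$ in the last sum add up to at most $1+(1-e^{-\kappa})^{-1}$. Moreover, $|p(t)|\ge Q_j^\beta$ whenever $T_j\ge t$, and $\eta(T_j)\le\beta Q_j^{\beta-1}(Q_j-Q_{j+1})$. By Hölder's inequality,

$$g(t)\le C\sum_{T_j\ge t}e^{-\kappa(T_j-t)}y(T_j)\,\eta^\beta(T_j)\,Q_j^{\beta(1-\beta)}\le C\sum_{T_j\ge t}e^{-\kappa(T_j-t)}y_j(Q_j-Q_{j+1})^\beta.$$

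Integrate this bound and use $1-\alpha\beta=-\alpha$. For every window we get

$$\Gamma_k(\psi)\le C\sum_{j=N}^Sy_j(Q_j-Q_{j+1})^\beta=C\big(y_N\delta^\beta+\Lambda^{1-\beta}\big).$$

On the other hand, $\lambda$ is constant on $[0;N]$, and $\lambda(0)\ge\mu(T_N)\ge e^{-\kappa(N+1)}y_N^\theta\,\delta$. Therefore

$$\Gamma_k\big(\psi/\lambda(0)\big)\le Ce^{\kappa(N+1)}y_N^{-\theta}\big(y_N\delta^{\beta-1}+\Lambda^{1-\beta}/\delta\big).$$

Choose first $\delta$ small and then $S$ large. By (4.1), $\Lambda\to\infty$ as $S\to\infty$, so the right side can be made arbitrarily small. Theorem 1 now gives optimality.

**Part (a), convergent series.** Let $I\triangleq\sum_{j\ge1}y_j^{-\alpha}<\infty$. Choose $\varepsilon>0$ with $\varepsilon I\le y_*/2$ and $2^\theta e^{2\kappa}I\varepsilon^\theta\le1/2$. Put $w=0$, $c=\varepsilon y_j^{-\alpha}$ on $[j-1;j)$, and $b=y-x$. This process is admissible, since $x\le\varepsilon I\le y_*/2$.

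For $T\in[j;j+1)$ with $j\ge1$, its running gain satisfies

$$Z(T)\triangleq\int_0^Te^{\kappa t}h(c)\,dt\ge e^{\kappa(j-1)}\varepsilon^{1-\theta}y_j^{-\theta}.$$

Its terminal loss satisfies

$$e^{\kappa T}\big(h(y(T))-h(b(T))\big)\le e^{\kappa(j+1)}(y_j/2)^{-\theta}\varepsilon I\le Z(T)/2.$$

Hence $J(T)-\hat J(T)\ge Z(T)/2\ge Z(1)/2>0$ for all $T\ge1$, and the postponing process is overtaken.

**Part (b).** Let an admissible process have $x(S)>0$ for some $S$. Cancel $w$ and all running consumption on $[0;S]$, and add $x(S)$ to $b(T)$ for $T\ge S$. The new process is admissible, and its terminal consumption is at most $y(T)$. For $T\ge S$, its payoff therefore exceeds the old one by at least $e^{\kappa T}y^{-\theta}(T)x(S)-\mathrm{const}$, which tends to infinity.

So every weakly overtaking optimal process has $x\equiv0$, and hence $J\le\hat J$. If such a process exists, the postponing process is weakly overtaking optimal as well, and (a) applies. For $y=AT+B$, the series (4.1) diverges exactly when $A=0$ or $\alpha\le1$.

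**Part (c).** Take $k_0=0$, $k_1(t)=1+e^{\kappa t}h(1)$ and $k_2(T)=y(T)+e^{\kappa T}h(y(T))$. Given $l$, choose $\varepsilon\in(0;1]$ with $l\varepsilon\le y_*/2$ and $(y_*/2)^{-\theta}l\varepsilon^\theta\le e^{-\kappa}/2$.

Let $\mu$ be a probability with at most $l$ atoms, all in $[N;\infty)$, where $N\ge1$. Let $c=\varepsilon$ on the union of the intervals $[T-1;T]$ over $T\in\operatorname{supp}\mu$, and $c=0$ elsewhere. Put $w=0$ and $b=y-x$. This process belongs to $\mathcal A_k$, and at each atom $T$,

$$J(T)-\hat J(T)\ge e^{\kappa T}\big(e^{-\kappa}\varepsilon^{1-\theta}-(y_*/2)^{-\theta}l\varepsilon\big)\ge\tfrac12e^{\kappa(N-1)}\varepsilon^{1-\theta}.$$

By Lemma 1, the defect has the same lower bound. Since $\varepsilon$ does not depend on $N$, this bound tends to infinity. $\square$

**Remark 5.** By (a) and (c), the number of horizons in (MP) cannot be bounded, even for $n=1$.

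The threshold $\theta=1/2$ is also invisible to the limit conditions. For $y=AT+B$ and every $\theta\in(0;1)$, the postponing process satisfies (3.9)–(3.11) with $\hat\lambda=0$ and $\hat p\equiv-1$. The first two conditions are immediate. For the third, (3.8) gives $v''(T)-\hat v''(T)\le-e^{\kappa T}y^{-\theta}(T)\xi(T)$. The left side is bounded below for large $T$, so $\xi(\infty)\le0$.

## 5. Conclusion

For problems with active infinite horizon and closed convex data, weakly overtaking optimality is equivalent to an approximate maximum principle with a remote random horizon. For the simplest dynamics, its limit is a maximum principle on the half-line with a transversality condition that involves the terminal control. The consumer's problem shows that this limit loses information, while the criterion itself settles existence for a patient consumer with $\theta\in(0;1)$ and affine wealth. Apart from the nonconvex control sets allowed in Theorem 2, the nonconvex general statement of [8, Section 2] is not covered here.
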